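\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathbb F}
\newcommand{\sO}{\widetilde O}
\newcommand{\MM}{\mathrm{MM}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}

\title{Subquadratic Non-Interactive Certificates for the Signature and the
Rank of Sparse Integer Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A non-interactive certificate is a string, attached to the result of a
computation, from which a randomized verifier checks the result with no further
exchange. We require soundness against provers of unlimited power, so no
cryptographic assumption is allowed.

We give such certificates for the signature, hence for the positive
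semidefiniteness and the rank, of a symmetric $n\times n$ integer matrix with
$a$-bit entries. Suppose that a matrix-times-vector product costs
$n^{2-\varepsilon}$ operations on integers of the size of its operands, where
$0\le\varepsilon\le1$. Then the length of our certificate and the bit complexity
of its verification are at most $a^{1+o(1)}n^{2-7\varepsilon/32+o(1)}$, and the
prover runs in polynomial time. The matrix may be singular or ill-conditioned.
With $n^{1+o(1)}$ non-zero entries the exponent is $57/32<1.782$. The constant
$7/32$ uses bounds on rectangular matrix multiplication from 2026 preprints; the
bounds published in 2018 give $0.187$ instead. The rank of a non-symmetric
matrix is certified at the same cost if its transpose can be applied as fast.

Dumas and Kaltofen [ISSAC 2014] certified semidefiniteness and sparse rank using
either interaction or the Fiat--Shamir heuristic. For integer matrices we need
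neither. On dense input we keep their essentially optimal bound. On sparse input
we do not reach the linear time of their rank protocol, but we go below the
quadratic cost of the earlier unconditional non-interactive certificates.
\end{abstract}

\section{Introduction}

A server announces that a large sparse integer matrix is positive semidefinite,
or that it has a certain rank. It would like to publish a single file with which
any reader can confirm the announcement, at any later date, and for less than
the price of the computation. If the result is a step in a mathematical proof,
the file should convince even a reader who does not trust hash functions. This
is the situation with exact sum-of-squares proofs of polynomial inequalities,
which end with the semidefiniteness of a rational Gram matrix.

The obvious witnesses are long. Let $C$ be the $(n-1)\times n$ matrix with rows
$2e_j-e_{j+1}$. The tridiagonal matrix $C^TC$ is singular, but its kernel is
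spanned by $(1,2,4,\dots,2^{n-1})$, a vector of $\Theta(n^2)$ bits.

Kaltofen, Nehring and Saunders~\cite{KNS} gave non-interactive certificates of
essentially quadratic size for the rank and the determinant of an integer
matrix. Their certificate for semidefiniteness has cubic size, and the verifier
samples a quadratic part of it. They also showed how to turn a dense algorithm
into a certificate by checking its matrix products with Freivalds'
test~\cite{Freivalds}. That method cannot go below $n^2$, whatever the progress
on dense algorithms (see~\cite{Villard} for a recent advance).

Dumas and Kaltofen~\cite{DK} allowed interaction. They obtained essentially
quadratic certificates for the Frobenius form, the characteristic polynomial and
the signature of a dense integer matrix, and an essentially linear certificate
for the rank of a sparse one. Interactive certificates for the sparse
determinant~\cite{DKTV}, and for the signature with a faster prover~\cite{DKLP},
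followed. These protocols are made non-interactive by the Fiat--Shamir
heuristic, and \cite{DK} left open whether its cryptographic assumptions can be
removed.

Little is known about that question for sparse matrices. Let $\Omega$ be the
cost of a matrix-times-vector product. Over a field, the checkpoints of Dumas,
Kaltofen and Thom\'e~\cite{DKT} give non-interactive certificates of cost
$O(n\sqrt\Omega)$ for a Krylov sequence and for the determinant, see
\cite[\S3.5]{Survey}. Over the integers, however, a small prime chosen by the
prover may lower the rank and says nothing about signs, and Chinese remaindering
multiplies the cost by about $n$. The general non-interactive proofs of Williams
and Xi~\cite{WX} cost at least the square of the working space of the
computation, which is $n^2$ as soon as one vector is stored. To our knowledge no
subquadratic, unconditional, non-interactive certificate was known even for the
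singularity of a sparse integer matrix. Yet essentially quadratic time suffices
to recompute the rank of such a matrix, by Wiedemann's method~\cite{Wiedemann}
modulo a random prime.

We prove that the signature of a symmetric integer matrix with $a$-bit entries
and $\Omega\le n^{2-\varepsilon}$ has an unconditional non-interactive
certificate of size and verification time
\[
  a^{1+o(1)}\,n^{2-7\varepsilon/32+o(1)}
\]
(Theorem~\ref{thm:main} and Corollary~\ref{cor:exp}). The constant $7/32$ comes
from the rectangular matrix multiplication bounds of the
preprints~\cite{Uznanski,ABZ}; it becomes $0.187$ with those of~\cite{LGU}. At
$\varepsilon=0$ this is the bound of~\cite{DK} for the signature, without
interaction or cryptography. Our main point is that it is subquadratic for every
$\varepsilon>0$.

Essentially linear verification remains open, and we only show that the prover
is polynomial. We do not treat the characteristic polynomial or the Frobenius
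form. Their coefficients can occupy a quadratic number of bits even for a
diagonal matrix, so no subquadratic bound is possible for them.

Section~\ref{sec:notions} fixes the model. In Section~\ref{sec:solve} we remove
the reason for interaction. In the rank protocol of~\cite{DK} the verifier draws
a prime and a challenge, and the prover answers by solving a linear system. We
build a short hint, independent of the prime and of the right-hand side, with
which the verifier solves such systems himself. The same construction gives him
approximate real solutions.

Section~\ref{sec:signature} presents the certificate. We cut the matrix along a
chain of principal submatrices that are well conditioned on average. All the
successive Schur complements but one are checked numerically at low precision.
The remaining one may have exponentially small eigenvalues. It is checked modulo
a random prime, and so is the rank.

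Several ingredients come from earlier work. We use Dixon's lifting~\cite{Dixon}.
Perturbing a matrix so that each lifting step becomes trivial is an idea of
Kelner~\cite{Kelner}, and a precomputation that speeds up all later sparse
solves modulo one fixed prime appears in~\cite{EGGSV}. Our expansion of the
fractional part of an inverse is Storjohann's outer product adjoint
formula~\cite{Sto15,BLS}. Treating the few large invariant factors separately
follows~\cite{EGV}. Our checkpoints are the small residues of high-order
lifting~\cite{Sto05}, in the role of the Krylov checkpoints of~\cite{DKT}. We
combine baby steps and giant steps by a matrix product, as Brent and Kung
do~\cite{BK}. Finally, an approximate congruence to a diagonal matrix is a
standard proof of definiteness in verified numerics.

\section{Certificates and hints}\label{sec:notions}

\subsection{Non-interactive certificates}

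The prover, Peggy, sends one string to the verifier, Victor, who then tosses
coins and accepts or rejects. This is a Merlin--Arthur proof. The certificate is
\emph{perfectly complete} if every true claim has a string that is always
accepted. It is \emph{sound} if, for a false claim, every string is rejected
with probability at least $1/4$. Repeating the verification $O(\log(1/\delta))$
times on the same string reduces the error to $\delta$.

A \emph{hint} is a part of the string that Victor feeds to a deterministic
routine, for instance a linear system solver. He never validates a hint. He
rejects if it is malformed or too long, or if the routine exceeds the time or
output length that an honest hint guarantees. Otherwise he checks the output of
the routine by a matrix-times-vector product. Hence the correctness of a hint
matters for completeness only.

\subsection{Cost model}

Logarithms are in base $2$. We write $\|\cdot\|$ for the Euclidean and spectral
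norms and $\|\cdot\|_F$ for the Frobenius norm. Throughout, $A\in\Z^{n\times n}$
is symmetric and Victor knows an integer $a$ such that
\[
  \|A\|\le 2^a\qquad\text{and}\qquad 4n\le 2^a .
\]
One can take for $a$ the bit size of the entries plus $O(\log n)$. Every minor
of $A$ is at most $2^{an}$ in absolute value. The notation $\sO$ hides factors
polylogarithmic in $n$ and $a$.

The matrix is a \emph{blackbox of cost $\Omega$}, with $n\le\Omega\le n^2$: for
$w\ge a$, its product by an integer vector with $O(w)$-bit entries takes
$\sO(\Omega w)$ bit operations. This holds if $A$ has $O(\Omega)$ non-zero
entries. Submatrices of $A$ inherit the norm bound and the cost.

For $1\le h\le n$, consider the product of an $n\times\lceil n/h\rceil$ matrix
by an $\lceil n/h\rceil\times h$ matrix, and that of an
$\lceil n/h\rceil\times n$ matrix by an $n\times h$ matrix. Let
$\MM(h)\ge n^2/h+nh$ be such that, on integers of $w\ge\log n$ bits, both take
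$\sO(\MM(h)\,w)$ bit operations. Our certificate has two integer parameters
$1\le g,h\le n$, and we set
\[
  \Gamma=h\,\Omega+\MM(h),\qquad k=\lceil n/g\rceil .
\]

\subsection{Signatures}

The \emph{signature} of a real symmetric matrix is the triple formed by its
numbers of positive, negative and zero eigenvalues. The empty matrix is
non-singular, with determinant $1$ and an inverse of norm $0$. We use three
standard facts.

\begin{itemize}
\item[(F1)] Let
$\left[\begin{smallmatrix}B&W\\W^T&D\end{smallmatrix}\right]$ be symmetric with
$B$ non-singular, and let $S=D-W^TB^{-1}W$ be the Schur complement. The
signature of the matrix is the sum of those of $B$ and $S$, and its determinant
is $\det B\det S$. If it is non-singular, $S^{-1}$ is the trailing block of its
inverse. If $X$ is square and $X^TSX$ is non-singular, then $X^TSX$ and $S$ have
the same signature.

\item[(F2)] If $J$ is diagonal with all $|J_{jj}|\ge\theta$, and $E$ is
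symmetric with $\|E\|<\theta$, then $J+E$ has the signature of $J$ and
$\|(J+E)^{-1}\|\le1/(\theta-\|E\|)$.

\item[(F3)] If the real matrix $E$ has at most $n$ rows and columns and $\rho$
is a uniformly random vector of signs, then $\|E\rho\|\ge\|E\|/n$ with
probability at least $1/2$. Indeed some entry satisfies $|E_{ij}|\ge\|E\|/n$,
and flipping $\rho_j$ moves $(E\rho)_i$ by $2|E_{ij}|$.
\end{itemize}

\section{Removing interaction from linear system solving over the
integers}\label{sec:solve}

\subsection{Checkpoints for the fractional part of an inverse}

Fix an integer $Q\ge2$. For $\phi\in[0,1)^d$, let $\phi^{[l]}$ be the
componentwise fractional part of $Q^l\phi$. Then
$\phi^{(l)}=Q\phi^{[l]}-\phi^{[l+1]}$ lies in $\{0,\dots,Q-1\}^d$; it is a
vector of base-$Q$ digits of $\phi$. For all $\ell\ge0$ and all integers $c_l$
we have
\begin{gather}
  \phi=\sum_{l<\ell}Q^{-l-1}\phi^{(l)}+Q^{-\ell}\phi^{[\ell]},
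  \label{eq:digits}\\
  \Big(\sum_l c_lQ^l\Big)\phi\equiv\sum_l c_l\,\phi^{[l]}\pmod{\Z^d}.
  \label{eq:multiple}
\end{gather}
If $M$ is an integer matrix and $M\phi$ is integral, then $M\phi^{[l]}$ is an
integer vector of norm at most $\sqrt d\,\|M\|$, however large the denominator
of $\phi$. These short vectors are our checkpoints.

\begin{lemma}\label{lem:core}
Fix an integer constant $c\ge1$. Let $M\in\Z^{d\times d}$ be non-singular, with
$d\le n$. Let $q\ge4n$ be an integer coprime to $\det M$, let $1\le h\le n$ and
$Q=q^h$. Suppose that $\|M\|\le q^2$ and $\|M^{-1}\|\le Q^c$.

There is a hint of $O((n^2/h)\log q)$ bits, containing a positive divisor $s$ of
$\det M$, with the following property. Given $x\in\Z^d$ and positive integers
$\alpha,\beta$ such that $\|x\|,\alpha,\beta\le Q^c$ and
$\gcd(\beta,\det M)=1$, Victor finds $y,r\in\Z^d$ with
\begin{equation}\label{eq:core}
  \alpha s\,x=My+\beta r,\qquad \|r\|\le Q^5 .
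\end{equation}
He solves $O(h)$ systems with matrix $M$ modulo $q$, multiplies $M$ by $O(h)$
vectors with $O(\log q)$-bit entries, and performs $\sO(\MM(h)\log q)$ other bit
operations.
\end{lemma}

\begin{proof}
\emph{The hint.} Write the Smith form as $M=U\diag(\sigma_1,\dots,\sigma_d)V$,
with $U,V$ unimodular, $\sigma_i>0$ and $\sigma_{i+1}\mid\sigma_i$. Let $\psi_i$
be the fractional part of $V^{-1}e_i/\sigma_i$, and $\phi_i$ that of
$U^{-T}e_i/\sigma_i$. The vectors $\sigma_i\psi_i$, $\sigma_i\phi_i$, $M\psi_i$
and $M^T\phi_i$ are integral. Before fractional parts are taken, the matrices
$\sigma_i\psi_i\phi_i^T$ sum to $M^{-1}$, and taking fractional parts changes
each of them by an integer matrix.

Let $t$ be the number of $\sigma_i$ that exceed $Q$. Put $s=\sigma_{t+1}$, or
$s=1$ if $t=d$, so that $s\le Q$. For $i>t$ the matrix
$s\sigma_i\psi_i\phi_i^T=(s/\sigma_i)(\sigma_i\psi_i)(\sigma_i\phi_i)^T$ is
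integral. Therefore, for all $x\in\Z^d$,
\begin{equation}\label{eq:outer}
  sM^{-1}x\equiv\sum_{i\le t}s\,b_i\,\psi_i\pmod{\Z^d},
  \qquad\text{where } b_i=\sigma_i\phi_i^Tx\in\Z .
\end{equation}
Let $\ell_i=\lceil\log_Q\sigma_i\rceil$. Since $|\det M|\le q^{2n}=Q^{2n/h}$, we
have $t\le2n/h$ and $\sum_{i\le t}\ell_i\le4n/h$. The hint consists of $s$ and,
for each $i\le t$, of $\sigma_i$ and the checkpoints
\[
  v_{i,l}=M\psi_i^{[l]}\quad(0\le l<\ell_i),\qquad
  u_{i,l}=M^T\phi_i^{[l]}\quad(0\le l\le\ell_i+c+1).
\]
These are $O(n/h)$ integer vectors with $O(\log q)$-bit entries. The scalars
take $O(n\log q)$ bits in all.

\emph{Lifting.} Given an integer vector $z$ and $e=O(h)$, Victor computes
$M^{-1}z\bmod q^e$ by Dixon's method. He writes
$z\equiv\sum_{j<e}z_jq^j\pmod{q^e}$ with digits in $[0,q)$. Starting from
$f_0=0$, he sets
\[
  y_j=M^{-1}(z_j+f_j)\bmod q,\qquad f_{j+1}=(z_j+f_j-My_j)/q .
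\]
Then $M\sum_{j<e}y_jq^j\equiv z\pmod{q^e}$, and $\|f_j\|\le q^3$ by induction.
He does this twice, which accounts for the solves and the products by $M$.

\emph{Step 1: the integers $b_i$.} Victor lifts $\xi=M^{-1}x\bmod Q^{c+2}$. As
$M^T\phi_i^{(l)}=Qu_{i,l}-u_{i,l+1}$, we have
\[
  (\phi_i^{(l)})^Tx\equiv(Qu_{i,l}-u_{i,l+1})^T\xi\pmod{Q^{c+2}} .
\]
The left side is an integer of absolute value at most
$\sqrt d\,Q^{c+1}<Q^{c+2}/2$, so the congruence determines it. To obtain all the
$u_{i,l}^T\xi$, he cuts each entry of $\xi$ into $O(h)$ pieces of $O(\log q)$
bits, and multiplies an $O(n/h)\times d$ matrix by a $d\times O(h)$ matrix. By
\eqref{eq:digits},
\[
  \Big|b_i-\sigma_i\sum_{l\le\ell_i+c}Q^{-l-1}(\phi_i^{(l)})^Tx\Big|
  \le\sigma_iQ^{-\ell_i-c-1}\sqrt d\,Q^c<\tfrac12 ,
\]
so rounding gives $b_i$.

\emph{Step 2: the vector $r$.} Victor computes
$\gamma_i=\alpha\beta^{-1}s\,b_i\bmod\sigma_i$ and its base-$Q$ digits
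$c_{i,l}$, for $l<\ell_i$. He sets $r=\sum_{i,l}c_{i,l}v_{i,l}$. Once the
$c_{i,l}$ are cut into pieces, this is the product of a $d\times O(n/h)$ matrix
by an $O(n/h)\times O(h)$ matrix. Moreover
$\|r\|\le4n\cdot Q\cdot\sqrt d\,q^2\le Q^5$.

\emph{Step 3: the vector $y$.} By \eqref{eq:multiple},
$M^{-1}r\equiv\sum_{i\le t}\gamma_i\psi_i$ modulo $\Z^d$. Since $\sigma_i\psi_i$
is integral, \eqref{eq:outer} gives $\beta M^{-1}r\equiv\alpha sM^{-1}x$. Hence
$y=M^{-1}(\alpha sx-\beta r)$ is an integer vector. Its norm is at most
$Q^c(Q^{2c+1}+Q^{c+5})$, so a second lifting with $O(h)$ steps recovers it
exactly.

The scalar computations and the radix conversions take $\sO(nh\log q)$ bit
operations, which is within the bound.
\end{proof}

The hint depends on neither $\alpha$ nor $\beta$. A large $\alpha$ turns
\eqref{eq:core} into an approximate real solution, and $\beta=p$ turns it into a
solution modulo $p$.

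\subsection{Solving over the reals}

\begin{lemma}\label{lem:real}
Let $B$ be a non-singular principal submatrix of $A$ and let $L\ge a$ be an
integer with $\|B^{-1}\|\le2^L$. There is a hint of $O(Ln^2/h)$ bits with which
Victor, given an integer vector $x$ with $\|x\|\le2^{8L}$, finds in
$\sO(L\Gamma)$ bit operations an integer vector $y$ such that
$\|y-B^{-1}x\|\le\sqrt n$. In particular $\|By-x\|\le2^{2a}$.
\end{lemma}

\begin{proof}
Let $q=2^{12L}$ and $M=qB+I$. Systems with matrix $M$ are trivial modulo $q$. We
have $\|M\|\le q^2$ and $\|(B+I/q)^{-1}\|\le2^{L+1}$, hence $\|M^{-1}\|\le1$.
Apply Lemma~\ref{lem:core} with $\alpha=Q^6$ and $\beta=1$. If it returns
$(y_0,r)$, then $y'=qy_0/(\alpha s)$ satisfies
\[
  (B+I/q)\,y'=x-r/(\alpha s),\qquad\|r/(\alpha s)\|\le1/q .
\]
Thus $\|y'\|\le2^{9L+2}$ and, since $L\ge2$,
\[
  \|y'-B^{-1}x\|\le2^L\|By'-x\|\le2^L(1+2^{9L+2})/q\le1/2 .
\]
Victor rounds $y'$ to the nearest integer vector.
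\end{proof}

\subsection{Solving modulo a prime chosen by the verifier}

\begin{lemma}\label{lem:mod}
Let $B$ be a non-singular principal submatrix of $A$ with
$\|B^{-1}\|\le2^{O(ag)}$. There is one hint, of $O(an^2/g+an^2/h)$ bits, with
which Victor solves $By\equiv x\pmod p$ for any $x$ and any prime
$p\nmid\det B$ of $O(a)$ bits. This takes $\sO(a(g\Gamma+\MM(g)))$ bit
operations.
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:core} twice. Let $p_0$ be the least odd prime that does
not divide $\det B$. As $|\det B|\le2^{an}$, it has $O(\log(an))=O(a)$ bits. Let
$q$ be the least power of $p_0$ with $q\ge2^a$, and let $q'$ be the power of two
with $6q\le q'<12q$. Put
\[
  M=q'B+q(4q'+1)I .
\]
Then $M\equiv qI\pmod{q'}$ and $M\equiv q'B\pmod q$. So $\det M$ is coprime to
$q$ and to $q'$, and systems with matrix $M$ are trivial modulo $q'$. From
$\|B\|\le q$ we get $\|M\|\le6qq'\le q'^2$ and $\|M^{-1}\|\le1$.

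Apply Lemma~\ref{lem:core} to $M$, with modulus $q'$, parameter $h$, $\alpha=1$
and $\beta=q$. For $x$ reduced modulo $q$ it returns $y$ with
$sx\equiv q'By\pmod q$, and $s$ is invertible modulo $q$. Victor can therefore
solve systems with matrix $B$ modulo $q$ in $\sO(a\Gamma)$ bit operations each.

Now apply Lemma~\ref{lem:core} to $B$ itself, with modulus $q$, parameter $g$ in
place of $h$, $\alpha=1$ and $\beta=p$. For $x$ reduced modulo $p$ its
hypotheses hold with a constant $c$, because $q^g\ge2^{ag}$. Its $O(g)$ solves
modulo $q$ are done as above. It returns $y$ with $s'x\equiv By\pmod p$, where
$s'$ divides $\det B$ and so is invertible modulo $p$.
\end{proof}

Lemma~\ref{lem:mod} needs a bound on the inverse. We will handle an
ill-conditioned matrix through a small dense block of an inverse, stored as
follows.

\begin{lemma}\label{lem:dense}
Let $G$ be a non-singular integer matrix with $|\det G|\le2^H$, where $H\ge1$.
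Let $P$ be a $\kappa\times\kappa$ submatrix of $G^{-1}$ with $\|P\|\le1$. There
is a hint of $O(\kappa H+\kappa^2\log(2\kappa))$ bits with which Victor computes
$Px\bmod p$, for any $x\in\F_p^\kappa$ and any prime $p\nmid\det G$, in
$\sO(\kappa H+\kappa^2\log p)$ bit operations.
\end{lemma}

\begin{proof}
Let $d$ be the dimension of $G$. The columns of $P$ generate a subgroup of
$(\Q/\Z)^\kappa$. It is a quotient of a subgroup of $G^{-1}\Z^d/\Z^d$, so its
order divides $\det G$. Write it as a direct sum of at most $\kappa$ non-trivial
cyclic groups, with generators $\psi_i\in[0,1)^\kappa$ of orders $\sigma_i$.

Take $Q=2^{\lceil H/\kappa\rceil}$ and $\ell_i=\lceil\log_Q\sigma_i\rceil$, so
that $\sum_i\ell_i\le2\kappa$. Let $\Phi$ be the matrix whose columns are the
$\psi_i^{[l]}$ for $l<\ell_i$. Modulo $\Z^\kappa$, each column of $P$ equals
$\sum_i\gamma_i\psi_i$ for some integers $0\le\gamma_i<\sigma_i$. By
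\eqref{eq:multiple},
\[
  P=Z+\Phi C ,
\]
where $C$ has entries in $\{0,\dots,Q-1\}$ and $Z$ is an integer matrix. The
entries of $Z$ are at most $1+2\kappa Q$ in absolute value.

The hint consists of $Q$, $Z$, $C$, the $\sigma_i$, the integer vectors
$\sigma_i\psi_i$, and the digit vectors $\psi_i^{(l)}$ for $l<\ell_i$. It has
the announced size. Victor reduces it modulo $p$. He gets $\psi_i\bmod p$
because $p\nmid\sigma_i$, and then $\Phi\bmod p$ from
$\psi_i^{[l+1]}=Q\psi_i^{[l]}-\psi_i^{(l)}$. He returns $Zx+\Phi(Cx)$.
\end{proof}

\section{Non-interactive certificate for the signature of sparse
matrices}\label{sec:signature}

We first choose a chain of principal submatrices. We then certify bounds on
their inverses, the signatures of the successive Schur complements, and the
rank. For an index set $I$, we write $A[I]$ for the corresponding principal
submatrix.

\subsection{Choosing a chain of submatrices}

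\begin{lemma}\label{lem:chain}
There are index sets $I_0\supseteq I_1\supseteq\dots\supseteq I_m=\emptyset$,
with $m\ge1$, and integers $L_1,\dots,L_m$ such that, with $B_i=A[I_i]$:
\begin{itemize}
\item[(a)] $|I_{i-1}\setminus I_i|\le4k$ and $L_i\ge4a$ for all $i\ge1$, and
$\sum_iL_i\le20ag$;
\item[(b)] $|I_0|=\rank A$ and every $B_i$ is non-singular;
\item[(c)] $\|B_i^{-1}\|\le2^{L_i}$ for $i\ge1$, and
$\|B_{i-1}^{-1}\|\le2^{L_i}$ for $i\ge2$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $I_0$ index a basis of the columns of $A$. As $A$ is symmetric, $B_0$ is
non-singular. We delete indices from $I_0$ until none is left, by applying the
pivoting rule of Bunch and Parlett~\cite{BP} to the inverse.

Let $B$ be the current submatrix and $\mu$ the largest absolute value of an
entry of $B^{-1}$. If a diagonal entry of $B^{-1}$ has absolute value at least
$\mu/2$, delete its index. Otherwise delete the two indices of an off-diagonal
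entry of absolute value $\mu$; the corresponding principal minor of $B^{-1}$ is
at least $3\mu^2/4$ in absolute value. By Jacobi's identity on complementary
minors, a step that deletes $e\in\{1,2\}$ indices multiplies $|\det B|$ by at
least $(\mu/2)^e$. So all the submatrices encountered are non-singular. The
absolute value of the determinant starts at $1$ or more and ends at $1$. Summing
over the steps, we get $\sum e\log\mu\le\sum e\le n$.

Give $B$ the weight $w(B)=\lceil\log(n\mu)\rceil+5a$. From
$2^{-a}\le\|B^{-1}\|\le n\mu$ we get $w(B)\ge4a$ and $\|B^{-1}\|\le2^{w(B)}$.
Moreover
\[
  \sum w(B)\le\sum e\,w(B)\le n+n(\log n+1+5a)\le6an .
\]
Cut the sequence of steps into consecutive windows of $k$ steps, and discard the
last window if it is incomplete. In each window keep a step whose starting
matrix has least weight. These weights sum to at most $6an/k\le6ag$. Let
$B_1,\dots,B_m$ be these starting matrices, followed by the empty matrix with
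weight $4a$. Consecutive matrices of $B_0,\dots,B_m$ are fewer than $2k$ steps
apart, so they differ by at most $4k$ indices. Finally take $L_1=w(B_1)$ and
$L_i=\max\{w(B_{i-1}),w(B_i)\}$ for $i\ge2$. Their sum is at most
$2(6ag+4a)\le20ag$.
\end{proof}

The lemma gives no bound on $\|B_0^{-1}\|$, which can be exponential in $an$.

Peggy sends the sets $I_i$ and the integers $L_i$. Victor checks directly that
the sets are nested, that the last one is empty, and that (a) holds. After
reordering the indices, write
\[
  B_{i-1}=\begin{bmatrix}B_i&W_i\\W_i^T&D_i\end{bmatrix},\qquad
  S_i=D_i-W_i^TB_i^{-1}W_i\qquad(1\le i\le m).
\]
Peggy also sends diagonal matrices $J_i$ with diagonal entries $\pm1$, of the
same dimensions as the $D_i$. She has to prove the following statements.
\begin{itemize}
\item[$(\mathrm N_i)$] $B_i$ is non-singular and
$\|B_i^{-1}\|\le2^{L_i+2a}$.
\item[$(\mathrm S_i)$] $S_i$ has the signature of $J_i$.
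\item[$(\mathrm R)$] $\rank A\le|I_0|$.
\end{itemize}
When $i$ is fixed we drop it from the notation. We often use
$4n\le2^a\le2^{L/4}$. For the chain of Lemma~\ref{lem:chain} we also have
\begin{equation}\label{eq:normS}
  \|S\|\le2^a+2^{2a+L}\le2^{2L}.
\end{equation}

\subsection{Certifying a bound on the inverse}

\begin{figure}[htbp]
\centering
\fbox{\parbox{0.93\linewidth}{
\emph{Peggy} sends the hint of Lemma~\ref{lem:real} for $(B,L)$.

\smallskip
\emph{Victor} draws a sign vector $\rho$ and runs the routine on
$x=2^{3a}\rho$. He checks that its output $y$ satisfies $\|By-x\|\le2^{2a}$ and
$\|y\|\le2^{L+4a}$.}}
\caption{Certificate for $(\mathrm N_i)$, $i\ge1$}\label{fig:norm}
\end{figure}

\begin{lemma}\label{lem:norm}
The certificate of Figure~\ref{fig:norm} is perfectly complete for the chain of
Lemma~\ref{lem:chain}. If $(\mathrm N_i)$ is false, Victor rejects with
probability at least $1/2$. The size is $O(Ln^2/h)$ and the verification time is
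$\sO(L\Gamma)$.
\end{lemma}

\begin{proof}
With an honest hint, Lemma~\ref{lem:real} gives the first inequality, and also
$\|y\|\le\sqrt n\,(2^{L+3a}+1)\le2^{L+4a}$.

Suppose that $(\mathrm N_i)$ is false. Then $B$ has a unit eigenvector $v$ whose
eigenvalue satisfies $|\lambda|<2^{-L-2a}$. If some $y$ passes both checks, then
$|v^Tx|\le|\lambda|\,\|y\|+2^{2a}\le2^{2a+1}$. But by (F3), with probability at
least $1/2$, we have $|v^Tx|\ge2^{3a}/n\ge2^{2a+2}$.

The costs are those of Lemma~\ref{lem:real}.
\end{proof}

\subsection{Certifying the inner Schur complements}

\begin{figure}[htbp]
\centering
\fbox{\parbox{0.93\linewidth}{
\emph{Peggy} sends a square integer matrix $X$ of the same dimension as $J$.

\smallskip
\emph{Victor}
\begin{enumerate}
\item checks that $\|X\|_F\le2^{6L}$;
\item draws a sign vector $\rho$, sets $z=X\rho$, and runs the routine of
Lemma~\ref{lem:real} on $Wz$, with the hint of Figure~\ref{fig:norm}, to get
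$y$;
\item checks that $\|By-Wz\|\le2^{2a}$;
\item computes $\eta=X^T(Dz-W^Ty)$ and checks that
$\|\eta-2^{10L}J\rho\|\le2^{9L+1}$.
\end{enumerate}}}
\caption{Certificate for $(\mathrm S_i)$, $i\ge2$}\label{fig:inner}
\end{figure}

\begin{lemma}\label{lem:inner}
Let $i\ge2$. The certificate of Figure~\ref{fig:inner} is perfectly complete for
the chain of Lemma~\ref{lem:chain}. If $(\mathrm N_i)$ is true and
$(\mathrm S_i)$ is false, Victor rejects with probability at least $1/2$. The
size is $O(Lk^2)$ and the verification time is $\sO(L(\Gamma+k^2))$.
\end{lemma}

\begin{proof}
Whenever $(\mathrm N_i)$ holds and Steps 1 and 3 succeed,
\begin{equation}\label{eq:eta}
  \|\eta-X^TSX\rho\|=\|X^TW^TB^{-1}(By-Wz)\|\le2^{7L+5a}\le2^{9L}.
\end{equation}

Let Peggy be honest, and let $(v_j)$ be an orthonormal eigenbasis of $S$ with
eigenvalues $\lambda_j$, ordered so that $\lambda_j$ has the sign $J_{jj}$. By
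(F1), $\|S^{-1}\|\le\|B_{i-1}^{-1}\|$. With \eqref{eq:normS} this gives
$2^{-L}\le|\lambda_j|\le2^{2L}$. Let $X_0$ have the columns
$2^{5L}|\lambda_j|^{-1/2}v_j$. Then $X_0^TSX_0=2^{10L}J$ and
$\|SX_0\|\le2^{6L}$. Peggy takes an integer matrix $X$ whose entries are within
$1$ of those of $X_0$, so that $\|X-X_0\|_F\le n$. Hence
\begin{gather*}
  \|X\|_F\le\sqrt n\,2^{11L/2}+n\le2^{6L},\\
  \|X^TSX-2^{10L}J\|\le2n\,2^{6L}+n^22^{2L}\le2^{7L}.
\end{gather*}
We have $\|Wz\|\le2^a\sqrt n\,2^{6L}\le2^{8L}$, so Lemma~\ref{lem:real} applies
and Step 3 succeeds. By \eqref{eq:eta}, the norm in Step 4 is at most
$2^{9L}+\sqrt n\,2^{7L}\le2^{9L+1}$.

Now suppose that $(\mathrm N_i)$ is true and $(\mathrm S_i)$ is false. By (F1)
and (F2), the matrix $E=X^TSX-2^{10L}J$ has norm at least $2^{10L}$, whatever
$X$ is. By (F3), $\|E\rho\|\ge2^{10L}/n\ge2^{9L+2}$ with probability at least
$1/2$. In that case, if Steps 1 and 3 succeed, \eqref{eq:eta} shows that the
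norm in Step 4 is at least $3\cdot2^{9L}$, and Victor rejects.

As for the cost, $X$ has $O(k^2)$ entries of $O(L)$ bits. Victor calls
Lemma~\ref{lem:real} once and performs a constant number of products by $X$,
$X^T$ and submatrices of $A$.
\end{proof}

\subsection{Certifying the outer Schur complement and the rank}

Here $i=1$. Some eigenvalues of $S=S_1$ may be too small to be seen at a
precision that Victor can afford. Their product, however, is a ratio of two
non-zero minors of $A$. Peggy therefore gives each eigenvector its own
precision, and states the resulting congruence as an exact identity
\begin{equation}\label{eq:identity}
  F=X^TSX+R^TB^{-1}R
\end{equation}
with integer matrices $X$, $R$ and $F$. In Figure~\ref{fig:outer},
$\kappa\le4k$ is the dimension of $S$, and $c_0,c_1$ are sufficiently large
absolute constants.

\begin{figure}[htbp]
\centering
\fbox{\parbox{0.93\linewidth}{
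\emph{Peggy} sends $X,F\in\Z^{\kappa\times\kappa}$ and
$R\in\Z^{|I_1|\times\kappa}$, the integer $\Theta=|\det B_0\det B\det X|$, the
hint of Lemma~\ref{lem:mod} for $B$, and the hint of Lemma~\ref{lem:dense} for
$P=(X^TSX)^{-1}$.

\smallskip
\emph{Victor}
\begin{enumerate}
\item checks that $\Theta\ge1$, that $\Theta$ and each entry of $X$ and $F$ have
at most $c_0an$ bits, and that $X$ and $F$ have at most $c_0ank$ bits in all;
\item checks that $\|R\|_F\le2^{2a}$, that $J_{jj}F_{jj}\ge2^{7L}$ for all $j$,
and that the off-diagonal entries of $F$ have absolute value at most $2^{6L}$;
\item draws $p$ uniformly among the first $c_1an$ primes not dividing $\Theta$;
\item draws $\rho\in\F_p^\kappa$, computes $y_1$ and $y_2$ with the hint for
$B$, and checks modulo $p$ that $By_1\equiv WX\rho$, $By_2\equiv R\rho$ and
\[
  F\rho\equiv X^T(DX\rho-W^Ty_1)+R^Ty_2 ;
\]
\item draws $\rho'\in\F_p^n$, sets $b=A\rho'$, uses both hints to solve
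$B_0y\equiv b_{I_0}$, and checks modulo $p$ that the combination of the columns
$I_0$ of $A$ with coefficients $y$ equals $b$.
\end{enumerate}}}
\caption{Certificate for $(\mathrm S_1)$ and $(\mathrm R)$}\label{fig:outer}
\end{figure}

\begin{lemma}\label{lem:outer}
The certificate of Figure~\ref{fig:outer} is perfectly complete for the chain of
Lemma~\ref{lem:chain}. If $(\mathrm N_1)$ is true and $(\mathrm S_1)$ or
$(\mathrm R)$ is false, Victor rejects with probability at least $1/4$. The size
is $O(an^2/g+an^2/h)$ and the verification time is $\sO(a(g\Gamma+\MM(g)))$.
\end{lemma}

\begin{proof}
We begin with an observation. Suppose that $(\mathrm N_1)$, the inequalities of
Step 2 and \eqref{eq:identity} all hold. Then
$\|R^TB^{-1}R\|\le2^{L+6a}\le2^{3L}$. So $X^TSX$ differs from the diagonal part
of $F$ by a symmetric matrix of norm at most $n2^{6L}+2^{3L}\le2^{7L}-1$. By
(F2) and (F1),
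\begin{equation}\label{eq:consequence}
  (\mathrm S_1)\text{ holds},\qquad\det X\ne0,\qquad\|(X^TSX)^{-1}\|\le1 .
\end{equation}

\emph{Completeness.} Let $(v_j)$ be an orthonormal eigenbasis of $S$ with
eigenvalues $\lambda_j$ of sign $J_{jj}$. Let $X_0$ have the columns
$2^{5L}\lambda_j^{-1}v_j$. Then $X_0^TSX_0=\diag(2^{10L}/\lambda_j)$ and
$\|SX_0\|\le2^{5L}$. Peggy takes an integer matrix $X$ whose entries are within
$1$ of those of $X_0$. She takes an integer matrix $Y$ such that the entries of
$\Delta=Y+B^{-1}WX$ are at most $1/2$ in absolute value. She sets
\[
  R=BY+WX=B\Delta,\qquad
  F=\begin{bmatrix}Y\\X\end{bmatrix}^TB_0\begin{bmatrix}Y\\X\end{bmatrix}
   =X^TSX+\Delta^TB\Delta .
\]
Both matrices are integral and \eqref{eq:identity} holds. The matrix $Y$, which
may have quadratic bit size, is not sent. We have
$\|R\|_F\le2^an\le2^{2a}$ and
\[
  \|F-\diag(2^{10L}/\lambda_j)\|\le2n\,2^{5L}+n^22^{2L}+n^22^a\le2^{6L}.
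\]
Since $2^{10L}/|\lambda_j|\ge2^{8L}$ by \eqref{eq:normS}, Step 2 succeeds.

Let $\nu_j=2^{5L}/|\lambda_j|\ge2^{3L}$. Column $j$ of $X$ has norm at most
$2\nu_j$, and $|F_{jj}|\le2^{5L+1}\nu_j$. We have
$|\det S|=|\det B_0/\det B|\ge2^{-an}$ and $\kappa L\le80akg=O(an)$. Therefore
\[
  \sum_j\log\nu_j=5L\kappa-\log|\det S|=O(an).
\]
So each row of $X$ and of $F$ has $O(an)$ bits, and Hadamard's bound gives
$|\det X|\le2^{O(an)}$. Also $\Theta\ne0$ by \eqref{eq:consequence}. Thus Step 1
succeeds for a suitable $c_0$.

Let $G=\diag(I,X)^TB_0\diag(I,X)$. The Schur complement of $B$ in $G$ is
$X^TSX$, so $P$ is the trailing block of $G^{-1}$. The determinant
$\det G=\det B_0(\det X)^2$ has $O(an)$ bits, and $\|P\|\le1$ by
\eqref{eq:consequence}. Hence Lemma~\ref{lem:dense} applies with $H=O(an)$ (it
is not needed if $\kappa=0$). Lemma~\ref{lem:mod} applies to $B$ because
$L\le20ag$.

The prime $p$ is among the first $(c_0+c_1)an$ primes, so it has $O(a)$ bits. It
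divides none of $\det B$, $\det B_0$ and $\det G$. Both routines are therefore
correct modulo $p$, and Step 4 succeeds by \eqref{eq:identity}. In Step 5 Victor
splits $b_{I_0}=(b',b'')$ along the blocks of $B_0$. As $S^{-1}=XPX^T$, he
obtains $y=(y',y'')$ from
\[
  y''\equiv XPX^T(b''-W^TB^{-1}b'),\qquad y'\equiv B^{-1}(b'-Wy'').
\]
Modulo $p$ the rank of $A$ is at most $|I_0|$ and $B_0$ is non-singular. So the
columns $I_0$ span the column space of $A$, and $y$ is the coordinate vector of
$b$ in this basis. Step 5 succeeds.

\emph{Soundness.} We may assume that Steps 1 and 2 succeed. Suppose that
$(\mathrm S_1)$ is false. By \eqref{eq:consequence}, identity
\eqref{eq:identity} is false, so
\[
  E=\det B\cdot(F-X^TSX-R^TB^{-1}R)\ne0 .
\]
Up to sign, the entries of $\det B\cdot S$ and of $\det B\cdot B^{-1}$ are
minors of $A$. By Steps 1 and 2, $E$ is thus an integer matrix whose entries
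have $O(an)$ bits, with a constant that depends only on $c_0$. Fix a non-zero
entry. If $c_1$ is large enough, then with probability at least $1/2$ the prime
$p$ divides neither this entry nor $\det B$. In that case the three congruences
of Step 4 imply $E\rho\equiv0$, which has probability at most $1/p\le1/2$.

Suppose now that $(\mathrm R)$ is false. Then $A$ has a non-zero minor of order
$|I_0|+1$. It has at most $an$ prime factors, so with probability at least $1/2$
the prime $p$ does not divide it. In that case the vectors $\rho'$ for which
$A\rho'$ lies in the span of the columns $I_0$ form a proper subspace of
$\F_p^n$. Step 5 then fails with probability at least $1/2$.

\emph{Complexity.} The data $X$, $F$, $R$, $\Theta$ and the hint for $P$ take
$O(ank)=O(an^2/g)$ bits. Reducing them modulo $p$ and applying them to vectors
takes $\sO(an^2/g)$ bit operations. The primes of Step 3 are listed in
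$\sO(an)$ bit operations, with a sieve and a remainder tree. The rest is a
constant number of blackbox products and four calls to Lemma~\ref{lem:mod}.
\end{proof}

\subsection{Blackbox non-interactive certificate for the signature}

\begin{theorem}\label{thm:main}
Let $A\in\Z^{n\times n}$ be a symmetric blackbox of cost $\Omega$, with
$\max\{\|A\|,4n\}\le2^a$, and let $1\le g,h\le n$. The signature of $A$ has a
non-interactive certificate that is perfectly complete and unconditionally
sound. It occupies
\[
  O\big(an^2(1/g+g/h)\big)
\]
bits, and it is verified in
\[
  \sO\big(a\,(gh\,\Omega+g\,\MM(h)+\MM(g))\big)
\]
bit operations. It is computable in time polynomial in $n$ and $a$. The same
certificate establishes the rank of $A$, and whether $A$ is positive definite or
semidefinite.
\end{theorem}

\begin{proof}
Peggy sends the chain, the $J_i$, and the data of Figure~\ref{fig:norm} for all
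$i\ge1$, of Figure~\ref{fig:inner} for all $i\ge2$, and of
Figure~\ref{fig:outer}. Victor runs all the tests. He also checks that the
claimed signature is $(n_+,n_-,n-|I_0|)$, where $n_\pm$ is the total number of
diagonal entries $\pm1$ in the $J_i$.

Suppose that all the statements $(\mathrm N_i)$, $(\mathrm S_i)$ and
$(\mathrm R)$ are true. Applying (F1) for $i=m,\dots,1$ shows that $B_0$ has
signature $(n_+,n_-,0)$. By $(\mathrm R)$, the Schur complement of $B_0$ in $A$
is zero. So $A$ has signature $(n_+,n_-,n-|I_0|)$.

An honest Peggy uses the chain of Lemma~\ref{lem:chain}, and puts in $J_i$ the
signs of the eigenvalues of $S_i$. All the statements are then true, and by
Lemmas~\ref{lem:norm}, \ref{lem:inner} and~\ref{lem:outer} Victor always
accepts.

If the claimed signature is wrong and Victor's direct checks succeed, one of the
statements is false. If some $(\mathrm N_i)$ is false, Lemma~\ref{lem:norm}
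applies. Otherwise Lemma~\ref{lem:inner} or Lemma~\ref{lem:outer} applies. In
every case Victor rejects with probability at least $1/4$.

Since $\sum_iL_i\le20ag$, the certificates of Figures~\ref{fig:norm}
and~\ref{fig:inner} together occupy $O(ag(n^2/h+k^2))$ bits and take
$\sO(ag(\Gamma+k^2))$ bit operations. We have $gk^2=O(n^2/g)=O(\MM(g))$. The
chain and the signs take $O(an)$ bits. Adding the costs of Lemma~\ref{lem:outer}
gives the two bounds.

Peggy needs exact inverses, Smith forms with multipliers~\cite{KB}, and
approximate orthonormal eigenbases of the rational matrices $S_i$. For the
latter she can factor the characteristic polynomial, compute an orthogonal basis
of each eigenspace over the number field of its eigenvalue, and approximate the
normalized vectors to polynomially many bits. All of this takes polynomial time.
\end{proof}

With $g=h=1$, the certificate has $O(an^2)$ bits and is verified in $\sO(an^2)$
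bit operations, with no fast matrix multiplication. For dense matrices this is
essentially optimal in the sense of~\cite{DK}.

For the other values of the parameters, let $\omega_\tau$ be the exponent of the
product of an $N\times N^\tau$ matrix by an $N^\tau\times N$ matrix over $\Q$.
It is unchanged when the three dimensions are permuted. Le Gall and
Urrutia~\cite{LGU} proved
\[
  \omega_{0.31389}=2\qquad\text{and}\qquad\omega_2\le3.251640 .
\]
The preprints of Uzna\'nski~\cite{Uznanski} and of Amanov, van den Berg and
Zuiddam~\cite{ABZ} give
\[
  \omega_{1/2}=2\qquad\text{and}\qquad\omega_2\le25/8 .
\]
These exponents also bound the bit complexity over $\Z$, because a fixed
bilinear algorithm, applied recursively with its denominators cleared, lengthens
the entries by $O(\log n)$ bits only. As usual, an exponent $\theta+o(1)$ means
that every exponent larger than $\theta$ is achieved.

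\begin{corollary}\label{cor:exp}
In Theorem~\ref{thm:main}, suppose that $\Omega\le n^{2-\varepsilon+o(1)}$ for a
fixed $0\le\varepsilon\le1$. Then the size and the verification time can be made
at most $a^{1+o(1)}n^{2-\gamma\varepsilon+o(1)}$, where
\begin{itemize}
\item[(i)] $\gamma=0.187$, using only the bounds of~\cite{LGU};
\item[(ii)] $\gamma=7/32$, using $\omega_2\le25/8$;
\item[(iii)] $\gamma=1/4$ if $\varepsilon\le2/3$, using $\omega_{1/2}=2$.
\end{itemize}
For a matrix with $n^{1+o(1)}$ non-zero entries the exponent is $1.813$ in (i)
and $57/32$ in (ii).
\end{corollary}

\begin{proof}
If $h\le\sqrt n$, a product of format $(n,n/h,h)$ splits into $O(n^2/h^4)$
products of format $(h^2,h,h)$. So we can take
\begin{equation}\label{eq:mm1}
  \MM(h)\le n^{2+o(1)}h^{\omega_2-4}.
\end{equation}
It also splits into $O(h)$ products of format $(n/h,n/h,h)$. So we can take
\begin{equation}\label{eq:mm2}
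  \MM(h)\le n^{2+o(1)}/h\qquad
  \text{if }\omega_\tau=2\text{ and }h\le(n/h)^\tau .
\end{equation}
Choose $h=\lfloor n^{\varepsilon/2}\rfloor$ and
$g=\lfloor n^{\gamma\varepsilon}\rfloor$. In cases (i) and (ii) we have
$4\gamma\le4-\omega_2$, and we use \eqref{eq:mm1}. In case (iii) we have
$h\le(n/h)^{1/2}$, and we use \eqref{eq:mm2}. As $\gamma\le1/4$, in all three
cases
\[
  h\Omega+\MM(h)\le n^{2-2\gamma\varepsilon+o(1)} .
\]
Next, $g\le(n/g)^{\tau}$ for $\tau=\gamma/(1-\gamma)$. This is at most $0.28$ in
cases (i) and (ii), and equals $1/3$ in case (iii). Hence \eqref{eq:mm2} gives
$\MM(g)\le n^{2-\gamma\varepsilon+o(1)}$. Substitute these bounds in
Theorem~\ref{thm:main}.
\end{proof}

\subsection{Rank and eigenvalue counts of integer matrices}

\begin{corollary}
The bounds of Theorem~\ref{thm:main} and Corollary~\ref{cor:exp} also hold for
certifying
\begin{itemize}
\item[(i)] the rank over $\Q$ of an integer matrix $C$ with at most $n$ rows and
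columns and $\max\{\|C\|,4n\}\le2^a$, provided that $C$ and $C^T$ are both
blackboxes of cost $\Omega$;
\item[(ii)] the number of eigenvalues of the symmetric matrix $A$, counted with
multiplicity, in an interval whose endpoints are rational numbers of $O(a)$
bits.
\end{itemize}
\end{corollary}

\begin{proof}
For (i), the symmetric matrix
$\left[\begin{smallmatrix}0&C\\C^T&0\end{smallmatrix}\right]$ has dimension at
most $2n$, norm $\|C\|$, cost $O(\Omega)$ and rank $2\rank C$. For (ii), certify
the signature of $vA-uI$ for each endpoint $u/v$ with $v>0$.
\end{proof}

\end{document}
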